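# Two cost ratios identify bounded demand in the generalised newsvendor model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalised newsvendor model, the optimal order depends on the demand distribution, a cost ratio and an integer severity $m$. We ask how many cost ratios are needed before the orders, followed through the severities, identify the demand. For bounded demand the answer is exactly two. Any two distinct ratios will do, no regularity is needed, and any finite set of severities may be discarded. Moreover, the exponential rate at which the orders of two distributions approach each other measures exactly how far from the endpoints the distributions stay proportional. Two ratios also identify exponential demand, whereas for heavy tails a whole interval of ratios can fail.

## 1 Introduction

When a stock-out or a surplus does disproportionate harm, it is natural to charge a power of the mismatch between order and demand. Ghosh, Sahare and Mukhoti (2020) studied the model with the same power $m$ on both sides, called the symmetric generalised newsvendor (SyGen-NV). Ghosh and Mukhoti (2021) estimated its optimal order non-parametrically. Their simulations hold the cost ratio fixed and raise $m$, and uniform and exponential demand respond quite differently. This suggests asking whether the response to severity identifies the demand.

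In statistics the optimal order is called an $L_m$-quantile (Breckling and Chambers, 1988; Chen, 1996). The familiar identification results fix the power and use all cost ratios, as with quantiles and with the expectiles of Newey and Powell (1987). Kovchegov (2022) and Kovchegov et al. (2022) vary the power at equal costs, and study monotonicity and limits. Lin and Hu (2018) and Okamura and Otobe (2023) characterise distributions by the values of $E(X+a)^s$, with $a$ or $s$ held fixed. Here no moment is observed. We see only the points where two partial moments balance, and these points move with both the power and the unknown distribution. To our knowledge, this inverse problem has not been considered.

Our main result, Theorem 3.4, solves it for every bounded demand and gives a sharp local version. Section 4 treats uniform, exponential and heavy-tailed demand. The statements resemble the inverse spectral theorems of Borg (1946), Hochstadt and Lieberman (1978) and Simon (1999), although we use none of them. The proof adapts three classical devices: Goncharov's bound for iterated integrals, the Poincaré–Perron analysis of perturbed recurrences (see Elaydi, 2005), and the Budan–Fourier count of real zeros.

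## 2 Optimal orders in the generalised newsvendor problem

Let $\mathcal D$ be the set of distributions on $[0,\infty)$ with all moments finite. Atoms are allowed. For $X\sim G\in\mathcal D$ and an integer $m\ge2$, ordering $q$ units costs
$$C_e(q-X)_+^m+C_s(X-q)_+^m .$$
The cost ratio is $\lambda=C_e/C_s\in(0,\infty)$. For a signed measure $\sigma$, define the shortage and leftover moments
$$S_k^\sigma(q)=\int(x-q)_+^k\,d\sigma(x),\qquad L_k^\sigma(q)=\int(q-x)_+^k\,d\sigma(x).$$
For $k\ge2$ their derivatives are $-kS^\sigma_{k-1}$ and $kL^\sigma_{k-1}$. With $k=m-1$, the first order condition is
$$S_k^G(q)=\lambda L_k^G(q).\tag{1}$$
The next theorem is essentially known; for $\lambda=1$ see Kovchegov et al. (2022, Propositions 2.4 and 2.5).

**Theorem 2.1.** *Equation (1) has a unique solution $Q_m^G(\lambda)$, which is the optimal order. If $a\le b\le\infty$ are the endpoints of the support of $G$, then $Q_m^G(\lambda)\to(a+b)/2$ as $m\to\infty$.*

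*Proof.* The function $S_k^G-\lambda L_k^G$ is a negative multiple of the derivative of the expected cost. It decreases strictly and continuously from $+\infty$ to $-\infty$. Also $S_k^G(q)^{1/k}\to(b-q)_+$ and $L_k^G(q)^{1/k}\to(q-a)_+$. Hence it is eventually positive at each $q<(a+b)/2$, and eventually negative at each $q>(a+b)/2$. ∎

One ratio does not suffice for identification. Let $Y$ be any random variable in $[0,c]$. Independently of $Y$, put $X=c+Y$ with probability $\lambda/(1+\lambda)$, and $X=c-Y$ otherwise. Then (1) holds at $q=c$ for every $m$, whatever the distribution of $Y$.

## 3 Non-parametric identification of demand in SyGen-NV

Fix a bounded, non-degenerate $G$ and two ratios $\lambda>\lambda'$. Optimal orders commute with increasing affine maps, so in the proofs we take the endpoints of $G$ to be $\pm1$. Put
$$q_k=Q^G_{k+1}(\lambda),\quad q_k'=Q^G_{k+1}(\lambda'),\quad D_k=S_k^G(q_k),\quad \tau=\tfrac12\log(\lambda/\lambda').$$

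### 3.1 Properties of $q_k$ and $q'_k$

**P1.** $q_k\to0$ and $D_k^{1/k}\to1$.

**P2.** For each integer $j$, locally uniformly in $t$,
$$S^G_{k+j}(q_k+t/k)/D_k\to e^{-t},\qquad \lambda L^G_{k+j}(q_k+t/k)/D_k\to e^{t}.$$

**P3.** $k(q_{k+1}-q_k)\to0$, $\;k(q_k'-q_k)\to\tau$ and $D_{k+1}/D_k\to1$.

P1 follows from Theorem 2.1 and the bounds
$$G([1-\epsilon,1])(1-\epsilon-q_k)_+^k\le D_k\le(1+|q_k|)^k.$$

For P2, the region $x\le1-\epsilon$ contributes $o(D_k)$ to both shortage moments. On $x>1-\epsilon$ the ratio of their integrands tends uniformly to $x^je^{-t/x}$. Let $\epsilon\downarrow0$, and treat the leftover moments in the same way.

For P3, evaluate $S^G_{k+1}-\lambda L^G_{k+1}$ and $S^G_k-\lambda'L^G_k$ at $q_k+t/k$ and divide by $D_k$. These decreasing functions tend to $e^{-t}-e^t$ and $e^{-t}-e^{t-2\tau}$, so their zeros tend to $0$ and $\tau$. P2 then gives $D_{k+1}/D_k\to1$.

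### 3.2 Properties of $S_k^\sigma$ and $L_k^\sigma$

Fix $\beta\in(0,1)$ and put $A=4/\beta$. For a finite signed measure $\sigma$ on $[-1,1]$, define
$$\|\sigma\|_k=\sup_{q\in\mathbb R}\frac{\max\{|S_k^\sigma(q)|,\lambda|L_k^\sigma(q)|\}}{D_k\,e^{Ak|q-q_k|}},$$
and let $[\sigma]_k$ be the value of this quotient at $q=q_k$. The residual of $\sigma$ in the two first order conditions is
$$e_k(\sigma)=|S_k^\sigma(q_k)-\lambda L_k^\sigma(q_k)|+|S_k^\sigma(q_k')-\lambda'L_k^\sigma(q_k')|.$$
Adding a multiple of $G$ to $\sigma$ leaves $e_k(\sigma)$ unchanged. There are constants $k_0$ and $C$, independent of $\sigma$, with the following properties.

**P4.** $\|\sigma\|_k\le[\sigma]_k+\frac\beta2\|\sigma\|_{k-1}$ for $k>k_0$.

**P5.** $\|\sigma\|_k\le C\big(\|\sigma\|_{k-1}+e_k(\sigma)/D_k\big)$ for $k>k_0$.

**P6.** If $[\sigma]_k=O(\beta^k)$, then $\sigma$ is supported in $[-\beta,\beta]$.

By P3, $(D_{k-1}/D_k)e^{Ak|q_k-q_{k-1}|}\le2$ for large $k$. Integrating $(S_k^\sigma)'=-kS_{k-1}^\sigma$ from $q_k$ therefore gives
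$$|S_k^\sigma(q)-S_k^\sigma(q_k)|\le\tfrac\beta2D_k\|\sigma\|_{k-1}e^{Ak|q-q_k|}.$$
The same bound holds for $\lambda L_k^\sigma$, which proves P4.

Taking $q=q_k'$ shows that both $|S_k^\sigma(q_k)-\lambda'L_k^\sigma(q_k)|$ and $|S_k^\sigma(q_k)-\lambda L_k^\sigma(q_k)|$ are at most $e_k(\sigma)+CD_k\|\sigma\|_{k-1}$. Since $\lambda\ne\lambda'$, this bounds $[\sigma]_k$, and P5 follows from P4.

Under the hypothesis of P6, iterating P4 gives $\|\sigma\|_k=O(\beta^k)$. By P1, $\limsup|S_k^\sigma(0)|^{1/k}\le\beta$. The Cauchy transform of $\sigma|_{(0,1]}$ thus extends analytically to $|z|>\beta$, and Stieltjes inversion shows that $\sigma$ vanishes on $(\beta,1]$. The negative side is identical.

We also need to count zeros, for which we recall a classical result.

**Theorem 3.1 (Blaschke condition; Rudin, 1987, Theorem 15.23, in half-plane form).** *Let $\varphi\not\equiv0$ be bounded and analytic on $\operatorname{Re}s>0$. Then its real zeros $s_r\ge1$ satisfy $\sum1/s_r<\infty$.*

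**Lemma 3.2.** *Let $\mu\ne0$ be a finite signed measure on $[\epsilon,1]$, where $\epsilon>0$, and put $p_k(q)=\int(x-q)^kd\mu(x)$. Let $K,\nu$ be positive integers. Let $y_r\to0$ be points that avoid the zeros of every $p_k\not\equiv0$. Then the following cannot both hold for all large $r$:*

*(a) the list $p_{rK}(y_r),p_{rK+1}(y_r),\dots,p_{(r+1)K}(y_r)$ changes sign at least $\nu$ times;*

*(b) $p_{rK}$ has fewer than $\nu$ zeros between $y_{r-1}$ and $y_r$, counted with multiplicity.*

*Proof.* Some moment of $\mu$ is non-zero, so $p_k\not\equiv0$ for large $k$. Choose $\delta\in(0,\epsilon)$ avoiding the same zeros. For $y<\delta$, let $Z_k(y)$ count the zeros of $p_k$ in $(y,\delta)$ with multiplicity. Let $\chi_k(y)$ be $1$ if $p_k(y)p_{k+1}(y)<0$ and $0$ otherwise. Since $p_{k+1}'=-(k+1)p_k$, the value $1$ means that $|p_{k+1}|$ is increasing at $y$.

For large $k$ and any $y<\delta$ avoiding the zeros, we claim that
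$$Z_{k+1}(y)\le Z_k(y)+\chi_k(\delta)-\chi_k(y).\tag{2}$$
If $Z_{k+1}(y)\ge1$, Rolle's theorem gives $Z_{k+1}(y)-1$ zeros of $p_k$ in the closed interval spanned by those of $p_{k+1}$. There is one more to the left if $\chi_k(y)=1$, and one more to the right if $\chi_k(\delta)=0$. If $Z_{k+1}(y)=0$, only the case $\chi_k(y)=1$, $\chi_k(\delta)=0$ needs checking, and then $p_k$ changes sign. This proves (2).

Sum (2) over a block of $K$ indices and use (a) and (b):
$$Z_{(r+1)K}(y_{r+1})\le Z_{rK}(y_r)-1+\sum_{k=rK}^{(r+1)K-1}\chi_k(\delta).$$
The counts are non-negative, so $\{k:\chi_k(\delta)=1\}$ has lower density at least $1/K$. Each such $k$ gives a zero in $(k,k+1)$ of $\varphi(s)=\int(x-\delta)^sd\mu(x)$. This function is bounded and analytic on $\operatorname{Re}s>0$, and $\varphi(k)=p_k(\delta)\neq0$ for large $k$. That contradicts Theorem 3.1. ∎

### 3.3 Solution of the identification problem

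Once the orders are given, the first order conditions are linear in the distribution. The next lemma describes their approximate solutions. The idea is that any departure from a multiple of $G$ must oscillate in $k$ more often than Lemma 3.2 permits.

**Lemma 3.3.** *Let $\sigma$ be a finite signed measure on $[-1,1]$ with $\limsup e_k(\sigma)^{1/k}\le\theta<1$. Then $\sigma-\gamma G$ is supported in $[-\theta,\theta]$ for some real $\gamma$.*

*Proof.* Put
$$\gamma_k=S_k^\sigma(q_k)/D_k,\qquad d_k=\gamma_k-\gamma_{k-1},\qquad z_\ell=(1-\mathrm i\pi\ell/\tau)^{-1}\quad(\ell\in\mathbb Z).$$
Fix $\beta\in(\theta,1)$ different from every $|z_\ell|$. By P1, $e_k(\sigma)/D_k=O(\beta^k)$.

It suffices to prove $d_k=O(\beta^k)$. For then $\gamma=\lim\gamma_k$ exists and $[\sigma-\gamma G]_k=O(\beta^k)$, so we may apply P6 and let $\beta\downarrow\theta$. Suppose therefore that $d_k/\beta^k$ is unbounded.

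*Step 1: normalisation.* Put
$$M_k=\max_{2\le r\le k}\beta^{k-r}|d_r|,\qquad \sigma_k=(\sigma-\gamma_kG)/M_k .$$
Then $M_k/\beta^k$ increases to infinity. Hence, uniformly in $r$ as $k\to\infty$,
$$e_r(\sigma_k)/D_r\le C\beta^r/M_k=o(1)\,\beta^{r-k}.\tag{3}$$
For $r\le k$ we have $|\gamma_r-\gamma_k|\le M_k\beta^{r-k}/(1-\beta)$. Thus $[\sigma_k]_r\le C\beta^{r-k}$, and the total variation of $\sigma_k$ is $O(\beta^{-k})$. The latter bounds $\|\sigma_k\|_{k_0}$, so iterating P4 gives
$$\|\sigma_k\|_r\le C\beta^{r-k}\qquad(k_0\le r\le k).\tag{4}$$
By P5 and (3), $\|\sigma_k\|_{k+j}$ is also bounded in $k$ for each fixed $j>0$.

*Step 2: the limiting problem.* For $j\in\mathbb Z$, consider the functions
$$S_{k+j}^{\sigma_k}(q_k+t/k)/D_k,\qquad \lambda L_{k+j}^{\sigma_k}(q_k+t/k)/D_k .$$
By Step 1 and P3, they are bounded on compact sets of $t$ as $k\to\infty$. Their derivatives are $\mp(1+j/k)$ times the functions with index $j-1$. By Arzelà–Ascoli, every sequence $k\to\infty$ has a subsequence along which they converge locally uniformly for all $j$, to $f_j$ and $g_j$ say. Call such a subsequence *convergent*. By (3) and P3,
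$$f_j'=-f_{j-1},\quad g_j'=g_{j-1},\quad f_j(0)=g_j(0),\quad f_j(\tau)=e^{-2\tau}g_j(\tau).$$

Define $w_j(t)=e^tf_j(t)$ on $[0,\tau]$ and $w_j(t)=e^tg_j(-t)$ on $[-\tau,0]$. The two boundary conditions make $w_j$ a continuous, piecewise $C^1$ function on the circle $\mathbb R/2\tau\mathbb Z$. On both halves,
$$w_j-w_j'=w_{j-1}.$$
The $\ell$-th Fourier coefficient of $w_j$ therefore has the form $c_\ell z_\ell^j$. By (4), $|c_\ell z_\ell^j|\le C\beta^j$ for $j\le0$, with $C$ independent of the subsequence. So $|c_\ell|\le C$, and $c_\ell=0$ whenever $|z_\ell|<\beta$.

Let $N$ be the number of $\ell\ge1$ with $|z_\ell|>\beta$. Then $f_j(0)=c_0+a_j$, where
$$a_j=\sum_{0<|\ell|\le N}c_\ell z_\ell^j$$
is real. Along the subsequence,
$$(\gamma_{k+j}-\gamma_k)/M_k\to c_0+a_j,\qquad d_{k+j}/M_k\to a_j-a_{j-1}.\tag{5}$$
The $z_\ell$ are distinct. Inverting a Vandermonde matrix shows that a non-zero combination of the sequences $z_\ell^j$, $0<|\ell|\le N$, has no $2N$ consecutive zeros and is not $O(\beta^j)$ as $j\to+\infty$.

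*Step 3: no limit sequence $(a_j)$ vanishes identically.* Call $k$ a record if $M_k=|d_k|$. There are infinitely many records. Along a convergent subsequence of records, (5) gives $|a_0-a_{-1}|=1$. Hence $N\ge1$, and $|a_j-a_{j-1}|>\beta^j$ for some $j\ge1$. For large $k$ in this subsequence, $|d_{k+j}|>\beta^jM_k$, so $(k,k+j]$ contains another record.

The gaps between records are therefore bounded, since otherwise we could apply this argument to records followed by gaps tending to infinity. For any large $k$, the last record $r\le k$ thus lies within a bounded distance of $k$, and $|d_r|=\beta^{r-k}M_k\ge M_k$. By (5), $(a_j)\not\equiv0$ along every convergent subsequence.

*Step 4: removing $c_0$.* Since $\beta<|z_1|<1$, (5) and the definition of $M_k$ give
$$\limsup_{k}M_{k+J}/M_k\le C|z_1|^J\qquad(J\ge1),$$
with $C$ independent of $J$. Choose $J$ so that the right side is below $1/2$. Then $|d_{k+j}|\le M_{k+j}\le C'2^{-j/J}M_k$ for all large $k$ and all $j\ge0$. So $\gamma_k$ has a limit $\gamma$. Along a convergent subsequence, dominated convergence gives
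$$(\gamma-\gamma_k)/M_k\to\sum_{j\ge1}(a_j-a_{j-1})=-a_0=c_0 .$$

Let $\mu$ be the restriction of $\sigma-\gamma G$ to $[\beta/2,1]$, and define $p_k$ as in Lemma 3.2. At points $q\to0$, the discarded part contributes $O((\beta/2+o(1))^k)=o(M_kD_k)$ to the shortage moment of order $k+j$. By P2, along a convergent subsequence,
$$\frac{p_{k+j}(q)}{M_kD_k}\to a_j\quad\text{whenever } q=q_k+o(1/k).\tag{6}$$
In particular $\mu\ne0$.

*Step 5: too many sign changes.* For $1\le\ell\le N$ we have $0<\arg z_\ell<\pi/2$, so $\operatorname{Re}z_\ell^{n_\ell}<0$ for some $n_\ell\ge1$. The polynomial
$$P(z)=\prod_{\ell=1}^N\big(z^{n_\ell}-z_\ell^{n_\ell}\big)\big(z^{n_\ell}-z_{-\ell}^{n_\ell}\big)$$
has non-negative coefficients and $P(0)>0$. So $P(z)(1+z+\dots+z^{\deg P})$ has strictly positive coefficients, has degree $K_0\ge2N$, and vanishes at $z_{\pm1},\dots,z_{\pm N}$. Any $K_0+1$ consecutive terms of $(a_j)$ thus have a vanishing combination with positive weights. They are not all zero, so they take both signs. The number $K_0$ does not depend on the subsequence.

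Put $\nu=2N$ and $K=\nu K_0$. Choose $y_r$ within $r^{-2}$ of $q_{rK}$, avoiding the zeros of the non-zero $p_k$. By P3, both $y_r$ and $y_{r-1}$ equal $q_{rK}+o(1/r)$.

Every limit list $a_0,\dots,a_K$ changes sign at least $\nu$ times. By (6), condition (a) of Lemma 3.2 holds for all large $r$.

Suppose (b) failed infinitely often. By Rolle's theorem, each of $p_{rK},\dots,p_{rK-\nu+1}$ would then vanish somewhere between $y_{r-1}$ and $y_r$. By (6), some limit sequence would have $2N$ consecutive zeros, which is impossible. So (b) also holds for all large $r$, contradicting Lemma 3.2. ∎

**Theorem 3.4.** *Let the support of $G\in\mathcal D$ have endpoints $c\pm w$, where $0<w<\infty$. Let $H\in\mathcal D$ and $\lambda\ne\lambda'$, and put*
$$\Delta_m=|Q_m^H(\lambda)-Q_m^G(\lambda)|+|Q_m^H(\lambda')-Q_m^G(\lambda')|.$$

*I. For $0\le\theta<1$, we have $\limsup\Delta_m^{1/m}\le\theta$ if and only if, for some $\gamma>0$, the measures $H$ and $\gamma G$ coincide outside $[c-\theta w,c+\theta w]$.*

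*II. If $\Delta_m=0$ for all large $m$, then $H=G$.*

*Proof.* Take $c=0$, $w=1$ and $\lambda>\lambda'$. Either condition in I forces $H$ to have endpoints $\pm1$. This is clear for the second condition. Under the first, Theorem 2.1 shows that $H$ is bounded with midpoint $0$. By P3 applied to $H$, the sequence $m\,(Q_m^H(\lambda')-Q_m^H(\lambda))$ tends to $\tau$ times the half-width of $H$; this is trivially true for a point mass. Since $m\Delta_m\to0$, that half-width is $1$.

As in P1, the derivative of $S_k^H-\lambda L_k^H$ has modulus $e^{o(k)}$ at points tending to $0$. The mean value theorem gives
$$|S_k^H(q_k)-\lambda L_k^H(q_k)|=e^{o(k)}\,|Q_{k+1}^H(\lambda)-q_k|,\tag{7}$$
and likewise for $\lambda'$. Hence $\limsup e_k(H)^{1/k}=\limsup\Delta_m^{1/m}$.

If this number is at most $\theta$, Lemma 3.3 supplies $\gamma$. It is positive because $H$ charges $(\theta,1]$. Conversely, if $H-\gamma G$ is supported in $[-\theta,\theta]$, then $e_k(H)=e_k(H-\gamma G)\le C(\theta+o(1))^k$. This proves I.

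For II, part I with $\theta=0$ gives $H=\gamma G+(1-\gamma)\delta_0$. For large $k$ we have $0=e_k(H)=|1-\gamma|\,e_k(\delta_0)$. Since $q_k\ne q_k'$, one of them is non-zero, so $e_k(\delta_0)>0$. Thus $\gamma=1$. ∎

A point mass is identified too, since equal orders at two ratios force $S_k=L_k=0$ in (1). In particular, the non-parametric estimates of Ghosh and Mukhoti (2021) at two ratios determine the empirical distribution of the sample. The next corollary shows that estimating all these orders consistently amounts to estimating the whole distribution.

**Corollary 3.4.1.** *Let $G,\lambda,\lambda'$ be as in Theorem 3.4, let $m_0\ge2$, and let $G_n$ be distributions on a fixed bounded interval. Then $G_n\to G$ weakly if and only if $Q_m^{G_n}\to Q_m^G$ at both ratios for every $m\ge m_0$.*

*Proof.* Weak convergence gives pointwise convergence of the strictly decreasing functions $S_k-\lambda L_k$, and hence of their zeros. Conversely, every weak limit point of $(G_n)$ has the same orders as $G$, so it equals $G$. ∎

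**Corollary 3.4.2.** *Let $G,H$ be as in Theorem 3.4, and suppose that they coincide on $[0,c)$ or on $(c,\infty)$. If their orders agree at a single ratio for all large $m$, then $H=G$.*

*Proof.* The supports share one endpoint and, by Theorem 2.1, their midpoint. Normalise the endpoints to $\pm1$ and put $\sigma=H-G$. One of $S_k^\sigma(q_k)$ and $L_k^\sigma(q_k)$ is $O(|q_k|^k)$, and by (1) so is the other. P6, applied with every $\beta$, shows that $\sigma$ is supported at $0$. Its total mass is zero, so $\sigma=0$. ∎

## 4 Particular demand distributions

### 4.1 $Unif(0,1)$ demand

Here $Q_m(\lambda)=1/(1+\lambda^{1/m})$ (Ghosh, Sahare and Mukhoti, 2020). By Theorem 3.4, this formula at two ratios and all large $m$ characterises the uniform distribution. The next result shows that part I needs both ratios even when the orders vary with $m$.

**Theorem 4.1.** *Let $G$ be $Unif(0,1)$, let $\lambda>0$ and let $0<\theta<1$. There is a distribution $H$ with a positive density on $[0,1]$ such that $\limsup|Q_m^H-Q_m^G|^{1/m}$ is at most $\theta$ at the ratio $\lambda$, and equals $1$ at every other ratio.*

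*Proof.* After rescaling to $[-1,1]$, we have $q_k=\tanh(\kappa/(k+1))$ with $\kappa=-\frac12\log\lambda$. Uniformly for $x\in[\theta,1]$, the quantity $(1\pm q_k/x)^k$ is a bounded analytic function of $1/k$ in a disc about $0$. Hence, for some $R$ and all $k>R$,
$$(1\pm q_k/x)^k=e^{\pm\kappa/x}+\sum_{j\ge1}b_j^\pm(x)k^{-j},\qquad|b_j^\pm(x)|\le CR^j,$$
with continuous $b_j^\pm$. Put
$$B_\pm(x,y)=\frac1y\sum_{j\ge1}b_j^\pm(x)\frac{\log^{j-1}(x/y)}{(j-1)!},$$
so that $|B_\pm(x,y)|\le CRy^{-R-1}$ for $0<y\le x$. We use the identity
$$k^{-j}x^k=\int_0^xy^{k-1}\frac{\log^{j-1}(x/y)}{(j-1)!}\,dy.$$
For continuous $h$, it yields
$$\int_\theta^1(x\pm q_k)^kh(x)\,dx=\int_\theta^1y^k\,V_\pm h(y)\,dy+O(\theta^k),$$
where $V_\pm h(y)=e^{\pm\kappa/y}h(y)+\int_y^1B_\pm(x,y)h(x)\,dx$. These are Volterra operators of the second kind, so they are invertible on $C[\theta,1]$.

Take $h_1(x)=x$ and solve $\lambda V_+h_2=V_-h_1$. Let $\sigma$ have density $h_1(x)$ on $[\theta,1]$ and $h_2(-x)$ on $[-1,-\theta]$. For small $\epsilon>0$, let $H$ be $G+\epsilon\sigma$ normalised to mass one. Its residual at the ratio $\lambda$ is $O(\theta^k)$, and (7) gives the first claim. Since $H$ is not proportional to $G$ near $1$, Theorem 3.4 gives the second. ∎

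### 4.2 $Exp(1)$ demand

The orders now tend to infinity, and a separate argument is needed.

**Theorem 4.2.** *Let $G$ be $Exp(1)$ and let $H\in\mathcal D$. If their orders agree at two distinct ratios for all large $m$, then $H=G$.*

*Proof.* Write $q_k,q_k'$ for the orders at severity $k+1$, without rescaling. For $q>0$,
$$S_k^G(q)=k!\,e^{-q},\qquad L_k^G(q)=q^k\int_0^\infty(1-x/q)_+^ke^{-x}dx.$$
Let $\alpha\in(0,1)$ solve $1+\alpha+\log\alpha=0$. At $q=\alpha k+\frac{\alpha}{2+2\alpha}\log k+t$, Stirling's formula shows that $\log(S_k^G/L_k^G)$ tends to a constant minus $(1+1/\alpha)t$. So $q_k$ and $q_k'$ have this form, with $t$ tending to two different limits. In terms of $\xi=k/q-1/\alpha$, this gives
$$|\xi_k|\asymp k^{-1}\log k,\qquad|\xi_k'-\xi_k|\asymp k^{-1},\qquad\xi_{k+1}-\xi_k=o(k^{-1}).\tag{8}$$

Choose $\gamma$ so that $\sigma=H-\gamma G$ satisfies $\int e^{-x/\alpha}d\sigma=0$, and suppose $\sigma\ne0$. Its Laplace transform is analytic, so there is a least $d\ge1$ with $\int x^de^{-x/\alpha}d\sigma\ne0$. Put $u_k=S_k^\sigma/S_k^G$ and $v_k=L_k^\sigma/L_k^G$. By (1), $u_k=v_k$ at $q_k$ and at $q_k'$ for large $k$.

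*The leftover side.* For $0\le x<q$,
$$(1-x/q)^k=e^{-x/\alpha}\exp\Big(-\xi x-\sum_{r\ge2}\frac{(\xi+1/\alpha)^rx^r}{r\,k^{r-1}}\Big).$$
In the second factor, the coefficient of $\xi^ik^{-j}$ is a polynomial in $x$ of exact degree $i+2j$. For $\xi=O(k^{-1}\log k)$, the region $x>\log^2k$ contributes less than any power of $1/k$ to the integrals against $\sigma$ and $G$. Taylor's theorem on the remaining region gives an asymptotic expansion of $v_k$, to every order, in the monomials $\xi^ik^{-j}$. The coefficients vanish when $i+2j<d$, and are non-zero when $i+2j=d$.

Put $s=\lfloor d/2\rfloor$ and $\eta_k=k^{-s-1}(\log k)^{2s+1-d}$. By (8), passing from $q_k$ to $q_k'$ changes a monomial with $i\ge1$ by an amount of exact order $k^{-i-j}(\log k)^{i-1}$. The unique dominant change comes from $i=2s+2-d$ and $j=d-s-1$, and has order $\eta_k$. Passing from $(k,q_k)$ to $(k+1,q_{k+1})$ changes every monomial with $i+2j\ge d$ by $o(\eta_k)$. Since $u_k=v_k$ at the orders,
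$$|u_k(q_k')-u_k(q_k)|\asymp\eta_k,\qquad u_{k+1}(q_{k+1})-u_k(q_k)=o(\eta_k).\tag{9}$$

*The shortage side.* Put $\pi_k(y)=y_+^ke^{-y}/k!$. Then $u_k(q)=\int\pi_k(x-q)e^xd\sigma(x)$, and so $u_{k-1}=u_k-u_k'$. By (1),
$$\int\pi_k(x-q_k)e^xdH(x)=L_k^H(q_k)/L_k^G(q_k)=O(1).$$
The points $q_k+k$ have bounded gaps, and $\pi_k(k+O(1))\asymp k^{-1/2}$. Hence $\int_{[y,y+1]}e^xd|\sigma|\le C\sqrt{1+y}$ for $y\ge0$.

For fixed $j$, Fourier inversion gives
$$\sup|\pi_k^{(j)}|\le\int|t|^j(1+t^2)^{-(k+1)/2}dt=O(k^{-(j+1)/2}).$$
For $y>3k$, the identity $\pi_k'=\pi_{k-1}-\pi_k$ gives $|\pi_k^{(j)}(y)|\le2^j\pi_k(y)\le2^{j+k}e^{-y/2}$. Consequently $u_k^{(j)}(q)=O(k^{1-j/2})$ for $q=q_k+O(1)$.

Fix $N$ so large that $k^{(1-N)/2}=o(\eta_k)$. We have $u_{k-r}=(1-\partial_q)^ru_k$ and $q_{k-r}-q_k\to-r\alpha$. For $1\le r\le N$, Taylor's theorem therefore gives
$$u_{k-r}(q_{k-r})-u_k(q_k)=\sum_{j=1}^N\big(T_{rj}+o(1)\big)u_k^{(j)}(q_k)+o(\eta_k),$$
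where $T_{rj}$ is the coefficient of $z^j$ in $\phi(z)^r$, and $\phi(z)=(1-z)e^{-\alpha z}$.

The matrix $(T_{rj})$ is invertible. Indeed, the functions $\phi^r-1$, $1\le r\le N$, span the same space as the functions $(\phi-1)^r$, and $\phi-1$ has a simple zero at $0$. The second part of (9) now forces $u_k^{(j)}(q_k)=o(\eta_k)$ for $1\le j\le N$. One more Taylor expansion gives $u_k(q_k')-u_k(q_k)=o(\eta_k)$, contradicting the first part of (9). So $\sigma=0$, and $H=G$. ∎

### 4.3 Heavy-tailed demand

Theorem 3.4 does not extend to all of $\mathcal D$. The obstruction is a form of Stieltjes' moment indeterminacy.

**Theorem 4.3.** *For every $\Lambda>1$ there are distinct $G,H\in\mathcal D$ with $Q_m^G(\lambda)=Q_m^H(\lambda)$ for all $m\ge2$ and all $\lambda\in[1/\Lambda,\Lambda]$.*

*Proof.* Start with $\sigma_0=\frac14(\delta_0-\delta_1)$, $G_0=|\sigma_0|$ and $U_0=1$. At stage $k\ge1$, take $y>U_{k-1}$ and let $\sigma_k$ be a multiple of $\sum_{j=0}^k(-1)^j\binom kj\delta_{(j+1)y}$. It annihilates polynomials of degree below $k$. Choose the multiple, which is $O(y^{-k})$, so that $\sigma_0+\dots+\sigma_k$ annihilates those of degree $k$ as well.

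Put $B_k=(k+1)y$ and, for some $z>2B_k$,
$$G_k=|\sigma_k|+2\Lambda(2B_k/z)^k\delta_z .$$
Take $y$ and then $z$ so large that $\int x^{k-1}dG_k\le2^{-k}$. Finally choose $U_k>B_k$ with
$$U_k^k/(4\Lambda)>1+\int x^k\,d(G_0+\dots+G_k).$$

The measure $G=\sum G_k$ has finite moments and mass less than $2$. For $\lambda\in[1/\Lambda,\Lambda]$,
$$S_k^G(B_k)>2\Lambda B_k^k\ge\lambda L_k^G(B_k),\qquad S_k^G(U_k)<U_k^k/(4\Lambda)\le\lambda L_k^G(U_k).$$
So the root of (1) lies in $(B_k,U_k)$.

Put $\sigma=\sum\sigma_k$. The blocks $\sigma_0,\dots,\sigma_k$ lie to the left of this interval and all later blocks lie to its right. Hence $L_k^\sigma=S_k^\sigma=0$ throughout it. Thus $H=G+\sigma$ is a positive measure, different from $G$, with the same mass and the same roots. Normalise both. ∎

## 5 Discussion

For bounded demand, the orders at two cost ratios carry all the information in the distribution, and the orders at one ratio need not. The information is arranged from the outside inwards. The common limit of the orders gives the midpoint, and their gap, of order $1/m$, gives the width. The distribution outside the central fraction $\theta$ of the range is determined, up to a constant factor, by the orders known to precision about $\theta^m$. Reconstruction from rounded orders at high severities is therefore ill-conditioned, most of all near the midpoint.

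Three questions are not settled here. First, we do not know whether a single non-constant sequence of exact orders identifies a bounded demand, since Theorem 4.1 gives only exponentially close agreement. Second, our proof uses consecutive severities, so it leaves open whether the even or the odd ones alone suffice. Third, the tail condition that separates Theorem 4.2 from Theorem 4.3 remains to be found.
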